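\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[High-Frequency Iteration Counts for WaveHoltz]{Sharp High-Frequency Iteration Counts for WaveHoltz with Impedance and Radiation Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many steps the unaccelerated, continuous WaveHoltz iteration needs at a large frequency $\omega$, including the leading constant. We first consider smooth impedance problems in any dimension, with no rays tangent to the boundary to infinite order. For all but countably many $t$, the worst relative energy error after $t\omega/\pi$ iterations tends to the largest product of reflection coefficients along a ray of duration $t$. For Lipschitz domains and bounded coefficients we identify the upper limit of this error as an essential norm. We then consider the exact radiation condition. At every non-resonant frequency the iterates converge locally, at a geometric rate, to the complex outgoing solution. For smooth nontrapping media and sound-soft obstacles, $O(\omega\log(1/\eps))$ iterations reach the tolerance $\eps$. In this case the threshold for an asymptotically vanishing error is exactly $L\omega/\pi$ iterations, where $L$ is the longest travel time in the region of interest.
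\end{abstract}

\maketitle

\section{Introduction}
This paper concerns the iterative solution of the Helmholtz equation
\begin{equation}\label{eq:helm}
\nabla\cdot(c^2(x)\nabla u)+\omega^2u=f(x),\qquad x\in\Omega\subset\R^d,
\end{equation}
when $\omega$ is large and energy can leave the domain. The WaveHoltz iteration \cite{AGR} evolves a forced wave equation for one period, filters the result in time, and restarts from the filtered data. The basic question is how many such periods are needed.

Garcia, Appel\"o and Runborg \cite[Theorem 2.8]{GAR} proved that the iteration converges for impedance conditions on an interval, when $c$ is constant near the endpoints. Their rate is inherited from an auxiliary Neumann problem and suggests a count of order $\omega^2$. They also computed an example in which the first step does reduce the error by only $O(\omega^{-2})$, while fast convergence sets in later \cite[Section 6.1.1]{GAR}.

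Here we find the high-frequency limit of the convergence history. Let $N(\omega,\eps)$ be the number of iterations that reduces the error, in the energy norm, by the factor $\eps$ for every source. Our main result, Theorem \ref{thm:main}, applies in any dimension to smooth impedance problems, possibly with sound-soft obstacles, whose rays have only finite order contact with the boundary. For all but countably many $\eps$ it gives
\begin{equation}\label{eq:law}
\lim_{\omega\to\infty}\frac{N(\omega,\eps)}{\omega}=\frac{\tau(\eps)}{\pi},
\end{equation}
where $\tau(\eps)\in[0,\infty]$ is the time after which reflections have reduced the amplitude on every ray to $\eps$. For Lipschitz domains and $c\in L^\infty$ there are no rays, but a formula of the same kind holds for the upper limit (Theorem \ref{thm:rough}).

In one dimension the impedance conditions include the exact radiation condition. In higher dimensions they do not, and we treat that condition as well. For Lipschitz obstacles and compactly supported $L^\infty$ perturbations of the medium we prove local geometric convergence at each non-resonant frequency, with or without trapping (Theorem \ref{thm:conv}). For smooth, nontrapping, sound-soft problems we prove the bound $O(\omega\log(1/\eps))$ and find the exact threshold $L\omega/\pi$ (Theorems \ref{thm:strip} and \ref{thm:L}).

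The closest earlier results are the following. Rotem, Runborg and Appel\"o \cite{RRA} proved convergence for stable semi-discretizations, with bounds in terms of eigenvalues and an eigenvector condition number. They conjectured that open problems without trapping need $O(\omega)$ iterations, with logarithmic dependence on the tolerance. Theorem \ref{thm:strip} proves this for the continuous problem with the radiation condition. Runborg and Backman \cite{RB} treated $\Omega=\R^d$ and $c=1$ for the simplified iteration, in which the velocity is reset to zero. They showed that the real part of the error is $O(n^{-1/2})$ in weighted norms, which gives a count slightly above $\omega^2$. Remark \ref{rem:RB} compares the two iterations. For implicit time-stepping see \cite{ABHS}, and for the related controllability method see \cite{BGP,GT}.

The principle that high-frequency energy follows rays, and decays with the damping they meet, is classical \cite{Ralston,BLR,KT,Lebeau}. Reflection coefficients also govern the location of resonances \cite{Galkowski}, and the longest ray determines the best constant in nontrapping resolvent bounds \cite{GSW}. We need a two-sided, finite-time form of the principle and include a proof. It uses boundary defect measures as in \cite{Miller,GLS} and the superposition principle of \cite{AGS}; see \cite{BDL} for related transport equations at a boundary. Our bound for powers of the filter follows the method used for difference schemes in \cite{Thomee,DSC}.

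Section 2 represents the iterates as averages of a single wave and proves convergence at a fixed frequency. Sections 3 and 4 contain the iteration counts for impedance and radiation conditions. Section 5 works out examples and Section 6 is a summary. The technical proofs are in the appendices.

\section{The General Iteration}
Let $\Omega$ be a connected Lipschitz domain with compact, possibly empty, boundary $\Gamma=\Gamma_D\cup\Gamma_I$. Let $c$ be measurable with $0<c_{\min}\le c\le c_{\max}$, and write $\cL=\nabla\cdot(c^2\nabla)$. We impose
\begin{equation}\label{eq:bc}
u=0\ \text{ on }\Gamma_D,\qquad c^2\,\vec n\cdot\nabla u-i\omega\gamma u=0\ \text{ on }\Gamma_I,
\end{equation}
where $0\le\gamma\in L^\infty(\Gamma_I)$. The parameters $\alpha,\beta$ of \cite{GAR} correspond to $\gamma=c\alpha/\beta$, and the sign in \eqref{eq:bc} is the one that matches the time factor $e^{-i\omega t}$. If $\Omega$ is unbounded, we assume that $c=1$ for large $|x|$ and impose the radiation condition $\partial_{|x|}u-i\omega u=o(|x|^{(1-d)/2})$.

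Fix an open ball $B_R$ such that $\Gamma$ and $\{c\ne1\}$ lie in a compact subset of it, and put $\Omega_R=\Omega\cap B_R$. Thus $\Omega_R=\Omega$ when $\Omega$ is bounded. The source is a complex function $f\in L^2(\Omega_R)$, extended by zero. We call $\omega>0$ \emph{non-resonant} if $u=0$ is the only solution for $f=0$.

The associated wave equation is
\[
w_{tt}=\cL w-\re\{fe^{-i\omega t}\},\qquad w|_{\Gamma_D}=0,\qquad (c^2\,\vec n\cdot\nabla w+\gamma w_t)|_{\Gamma_I}=0 .
\]
For initial data $v=(v_0,v_1)$ define
\[
\Pi v=\int_0^Tk(t)\,(w,w_t)\,dt,\qquad k(t)=\frac2T\Big(\cos\omega t-\frac14\Big)1_{[0,T]}(t),\qquad T=\frac{2\pi}\omega .
\]
The iteration of \cite{GAR} and its error are
\[
v^{n+1}=\Pi v^n,\quad v^0=0,\qquad e^n=(\re u,\ \omega\im u)-v^n .
\]

Let $H^1_D$ be the space of complex $H^1(\Omega)$ functions that vanish on $\Gamma_D$, and let $\cX=H^1_D\times L^2$. With the boundary conditions understood weakly, $A(v_0,v_1)=(v_1,\cL v_0)$ generates a semigroup $U(t)$ on $\cX$, by the Lumer--Phillips theorem. The semigroup commutes with complex conjugation and does not increase the energy seminorm
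\[
\|v\|_E^2=\|c\nabla v_0\|_{L^2}^2+\|v_1\|_{L^2}^2 .
\]
Its norm on $\cX$ therefore grows at most linearly. We write $\|v\|_{E,R}$ when the integrals are restricted to $\Omega_R$. With
\[
F=(0,-f),\qquad J(t)=\int_0^te^{i\omega s}U(s)F\,ds,\qquad \cS=\int k(t)U(t)\,dt,
\]
Duhamel's formula reads $(w,w_t)=U(t)v+\re\{e^{-i\omega t}J(t)\}$, and $\cS$ is the linear part of $\Pi$.

\subsection{Powers of the Filter}
Let $k_n$ be the $n$-fold convolution of $k$ with itself, so that $\cS^n=\int k_nU\,dt$. Put
\[
K(\lambda)=\int k(t)e^{-i\lambda t}dt,\qquad t_n=\frac{nT}2=\frac{\pi n}\omega .
\]
The following lemma is proved in Appendix \ref{app:filter}. Part (a) is known \cite{GAR,RRA}.

\begin{lemma}\label{lem:filter}
There are absolute constants $C,b_0>0$ such that:
\begin{enumerate}
\item[(a)] $K(\pm\omega)=1$, $K(0)=-1/2$, and $|K(\lambda)|<1$ if $\im\lambda\le0$, $\lambda\ne\pm\omega$.
\item[(b)] If $|\im\lambda|\le\omega$ and $\sigma=\im\lambda/\omega$, then
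\[
|K(\lambda)|\le e^{\pi\sigma+C\sigma^2},\qquad |K(\lambda)|\le C(1+|\lambda|/\omega)^{-1}.
\]
\item[(c)] $|k_n(t)|\le C\omega n^{-1/2}\exp(-b_0\omega^2(t-t_n)^2/n)$. In particular,
\begin{equation}\label{eq:moments}
\int|k_n|\,dt\le C,\qquad\int|t-t_n||k_n|\,dt\le C\frac{\sqrt n}{\omega}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:half}
For $n\ge1$ we have $v^n=\re V^n$, where $V^n=\int k_n(t)e^{-i\omega t}J(t)\,dt$. Moreover, for $z\in D(A)$ and $t\ge0$,
\begin{align}
\|V^n-J(t)\|_E&\le C\big(\sqrt n/\omega+|t-t_n|\big)\|f\|_{L^2},\label{eq:half1}\\
\|\cS^nz-e^{i\omega t}U(t)z\|_E&\le C\big(\sqrt n/\omega+|t-t_n|\big)\|(A+i\omega)z\|_E.\label{eq:half2}
\end{align}
\end{lemma}

\begin{proof}
The function $k_n(s)e^{-i\omega s}$ has integral $K(\omega)^n=1$. Multiply the identity $J(t+s)=J(t)+e^{i\omega t}U(t)J(s)$ by $k(t)k_n(s)e^{-i\omega(t+s)}$ and integrate. This gives $V^{n+1}=V^1+\cS V^n$. Since $\Pi v=\cS v+\re V^1$, the first claim follows.

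In the energy seminorm, $J(s)$ and $e^{i\omega s}U(s)z$ are Lipschitz functions of $s$, with constants $\|f\|_{L^2}$ and $\|(A+i\omega)z\|_E$. Averaging them against $k_n(s)e^{-i\omega s}$ and using \eqref{eq:moments} gives the two estimates.
\end{proof}

Thus, when $n\ll\omega^2$, the iterate $v^n$ is close to $(-1)^n$ times the forced wave started from rest and observed at time $nT/2$. Each iteration advances this wave by half a period.

Suppose that $Y=(u,-i\omega u)$ lies in $\cX$, as it does when $\Omega$ is bounded or $u$ has compact support. Then $(A+i\omega)Y=-F$, so $J(t)=Y-e^{i\omega t}U(t)Y$ and
\begin{equation}\label{eq:err}
e^n=\re\cS^nY=\cS^ne^0 .
\end{equation}

\subsection{Convergence at a Fixed Frequency}
An outgoing solution usually has infinite energy, so \eqref{eq:err} is of no direct use in unbounded domains. We use the Laplace transform instead. For $\im\lambda>0$ let
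\begin{equation}\label{eq:Y}
Y(\lambda)f=\int_0^\infty e^{i\lambda s}U(s)F\,ds=(u_\lambda,-i\lambda u_\lambda).
\end{equation}
Here $u_\lambda\in H^1_D$ solves \eqref{eq:helm} and \eqref{eq:bc} with $\lambda$ in place of $\omega$.

\begin{theorem}\label{thm:conv}
Let $\Omega$ be bounded or unbounded, and let $\omega$ be non-resonant. There are $C$ and $\rho<1$, depending on $\omega$ but not on $f$, such that
\[
\|e^n\|_{H^1(\Omega_R)\times H^1(\Omega_R)}\le C\rho^n\|f\|_{L^2},\qquad n\ge2 .
\]
\end{theorem}

\begin{proof}
On $\Omega_R$ the function $u_\lambda$ solves the variational problem with the form
\[
\int_{\Omega_R}(c^2\nabla u\cdot\nabla\bar\phi-\lambda^2u\bar\phi)-i\lambda\int_{\Gamma_I}\gamma u\bar\phi-\langle\Lambda(\lambda)u,\phi\rangle .
\]
Here $\Lambda(\lambda):H^{1/2}\to H^{-1/2}$ is the outgoing Dirichlet-to-Neumann map on $\partial B_R$, and the last term is absent for bounded $\Omega$. It is standard that $\Lambda$ is holomorphic near the positive real axis and that $\re\langle\Lambda(\omega)u,u\rangle\le0$; see \cite{Nedelec} and \cite[Chapter 9]{Taylor}. At $\lambda=\omega$ the form is thus coercive up to a compact perturbation, and it is injective by non-resonance. Hence it is invertible, and $u_\lambda|_{\Omega_R}$ continues holomorphically to a neighborhood of $\omega$, with $u_\omega=u$. By conjugation it also continues to a neighborhood of $-\omega$.

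Choose two small closed discs centered at $\pm\omega$ in these neighborhoods. Let $\mathcal C_\sigma$ follow the line $\im\lambda=\sigma$ outside the discs and pass below them along their boundaries. By Lemma \ref{lem:filter}, $\sup_{\mathcal C_0}|K|<1$. As $K$ is uniformly continuous on horizontal strips, we can fix $\sigma>0$ with $\rho:=\sup_{\mathcal C_\sigma}|K|<1$.

We have $\int_0^\infty e^{i(\lambda-\omega)t}J(t)\,dt=iY(\lambda)f/(\lambda-\omega)$. Fourier inversion for $k_n$, followed by the residue theorem, gives
\begin{equation}\label{eq:contour}
V^n=\frac i{2\pi}\int_{\im\lambda=\sigma}\frac{K(\lambda)^nY(\lambda)f}{\lambda-\omega}\,d\lambda
=Y(\omega)f+\frac i{2\pi}\int_{\mathcal C_\sigma}\frac{K(\lambda)^nY(\lambda)f}{\lambda-\omega}\,d\lambda
\end{equation}
on $\Omega_R$. On $\mathcal C_\sigma$ we have $\|u_\lambda\|_{H^1(\Omega_R)}\le C\|f\|$, by \eqref{eq:Y} on the line and by compactness on the arcs. The last integrand is therefore bounded in $H^1\times H^1$ by $C\rho^{n-2}(1+|\lambda|)^{-2}\|f\|$. Taking real parts finishes the proof.
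\end{proof}

\begin{remark}
On an interval with $\gamma>0$ every frequency is non-resonant, because a homogeneous solution has zero Cauchy data at an endpoint. Theorem \ref{thm:conv} therefore contains \cite[Theorem 2.8]{GAR}, whose proof uses $\alpha/\beta>0$. In an unbounded domain with Lipschitz $c$, every frequency is non-resonant by Rellich's theorem and unique continuation.
\end{remark}

\section{Iteration Counts for Impedance Boundary Conditions}
In this section $\Omega$ is bounded. Let $\cH$ be the Hilbert space obtained from $\cX$ and $\|\cdot\|_E$ by factoring out the constant states, if there are any. All norms in this section are those of $\cH$.

On $\cH$, $U$ is a contraction semigroup. Its unitary dilation \cite[Chapter I]{SNF} and the spectral theorem give von Neumann's inequality
\begin{equation}\label{eq:vN}
\Big\|\int_0^\infty b(s)U(s)\,ds\Big\|\le\sup_{\lambda\in\R}\Big|\int_0^\infty b(s)e^{-i\lambda s}ds\Big|,\qquad b\in L^1(0,\infty).
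\end{equation}
In particular $\|\cS\|\le1$.

The resolvent of $A$ is compact. Indeed, if $v$ and $Av$ are bounded in $\cX$, then $v_1$ is bounded in $H^1$, hence precompact in $L^2(\Omega)$ and $L^2(\Gamma)$. The function $v_0$ then solves a coercive elliptic problem whose data are precompact in the dual of $H^1_D$.

For non-resonant $\omega$, the Helmholtz solutions with $f\in L^2$ are dense in $H^1_D$. The initial errors $e^0$ are then dense among the real elements of $\cH$, and \eqref{eq:err} gives
\[
\|\cS^n\|=\sup_f\frac{\|e^n\|_E}{\|e^0\|_E}.
\]
For all $\omega>0$ and $0<\eps<1$ we therefore define
\[
N(\omega,\eps)=\inf\{n:\|\cS^n\|\le\eps\}.
\]
For a nonincreasing function $\varphi$ on $(0,\infty)$ we write $\varphi(t\pm)$ for its one-sided limits, and
\[
\tau_-(\varphi,\eps)=\inf\{t:\varphi(t)\le\eps\},\qquad\tau_+(\varphi,\eps)=\inf\{t:\varphi(t)<\eps\},
\]
with $\inf\emptyset=\infty$. These two times differ only if $\varphi=\eps$ on an interval, which happens for at most countably many $\eps$.

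\subsection{Bounded Coefficients}
Let $m_e(t)$ be the essential norm of $U(t)$, that is, its distance from the compact operators. It is nonincreasing. We first show that it is detected by data concentrated at a single frequency.

\begin{lemma}\label{lem:quasi}
Let $0<t<t'$ and $0<\theta<m_e(t')$. There are $\omega_j\to\infty$ and unit vectors $z_j\in D(A)$ such that $\sup_j\|(A+i\omega_j)z_j\|<\infty$ and $\|U(t)z_j\|\ge\theta$.
\end{lemma}

\begin{proof}
Take unit vectors $x_j\rightharpoonup0$ with $\|U(t')x_j\|\to m_e(t')$, and a real $\phi\in C_c^\infty(0,t'-t)$ with $2\pi\int\phi^2=1$. Put
\[
z_j(\lambda)=\int\phi(s)e^{i\lambda s}U(s)x_j\,ds,\qquad\lambda\in\R .
\]
Then $(A+i\lambda)z_j(\lambda)$ is the same integral with $-\phi'$ in place of $\phi$. Plancherel's theorem and contractivity give
\[
\int\|z_j\|^2d\lambda\le1,\quad\int\|(A+i\lambda)z_j\|^2d\lambda\le C_\phi,\quad\int\|U(t)z_j\|^2d\lambda\ge\|U(t')x_j\|^2 .
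\]
For a small fixed $\delta>0$, the functions
\[
g_j(\lambda)=\|U(t)z_j(\lambda)\|^2-\theta^2\|z_j(\lambda)\|^2-\delta\|(A+i\lambda)z_j(\lambda)\|^2
\]
therefore satisfy $\liminf\int g_j>0$.

For fixed $\lambda$, the vectors $z_j(\lambda)$ are bounded in $D(A)$ and tend weakly to zero, so they tend to zero in norm. Since $g_j\le\|z_j\|^2\le C$, the positive part of $g_j$ tends to zero in $L^1$ on bounded intervals. Hence, along a subsequence, $g_j(\lambda_j)>0$ for some $\lambda_j$ with $|\lambda_j|\to\infty$. Normalize $z_j(\lambda_j)$, and conjugate it if $\lambda_j<0$.
\end{proof}

\begin{theorem}\label{thm:rough}
Let $\Omega$ be a bounded Lipschitz domain, with $c$ and $\gamma$ as in Section 2. If $n=n(\omega)$ satisfies $\pi n/\omega\to t>0$, then
\[
m_e(t+)\le\limsup_{\omega\to\infty}\|\cS^n\|\le m_e(t-).
\]
Consequently,
\[
\tau_-(m_e,\eps)\le\limsup_{\omega\to\infty}\frac{\pi N(\omega,\eps)}\omega\le\tau_+(m_e,\eps).
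\]
\end{theorem}

\begin{proof}
Since $\sqrt n/\omega\to0$, the lower bound follows from \eqref{eq:half2} applied to the vectors of Lemma \ref{lem:quasi}.

For the upper bound, fix $0<t'<t$ and put
\[
Q=\int_0^\infty k_n(t'+s)U(s)\,ds,\qquad\delta_\omega=\int_0^{t'}|k_n(s)|\,ds .
\]
Then $\|\cS^n-U(t')Q\|\le\delta_\omega$, and $\delta_\omega\to0$ by \eqref{eq:moments}. The Fourier transform of the kernel of $Q$ is bounded by $|K|^n+\delta_\omega$. So \eqref{eq:vN} gives $\|Q\|\le1+\delta_\omega$ and, for each fixed $j>0$,
\[
\|(j-A)^{-1}Q\|\le\sup_{\lambda\in\R}\frac{|K(\lambda)|^n+\delta_\omega}{|j+i\lambda|}\longrightarrow0 .
\]
Here we used that $\sup_{|\lambda|\le\omega/2}|K|$ is a constant less than one.

Let $B$ be compact. As $j\to\infty$, $j(j-A^*)^{-1}\to I$ strongly, so $jB(j-A)^{-1}\to B$ in norm. It follows that $\|BQ\|\to0$ as $\omega\to\infty$, and hence $\limsup\|\cS^n\|\le\|U(t')-B\|$. Take the infimum over $B$ and let $t'\uparrow t$.

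Finally, take $n=\lceil t\omega/\pi\rceil$. If $t>\tau_+$, then $m_e(t-)<\eps$, so $N\le n$ for large $\omega$. If $t<\tau_-$, then $m_e(t+)>\eps$. Since $\|\cS^n\|$ is nonincreasing in $n$, this gives $N>n$ along a sequence $\omega\to\infty$.
\end{proof}

\subsection{Smooth Problems}
We now compute the constant and replace the upper limit by a limit. We assume:
\begin{itemize}
\item[(S)] $\Gamma$ is $C^\infty$ and $c\in C^\infty(\overline\Omega)$. Each component of $\Gamma$ lies in $\Gamma_D$ or in $\Gamma_I$, and $\gamma$ is smooth and positive on $\Gamma_I$. No geodesic of the metric $c^{-2}dx^2$ has contact of infinite order with $\Gamma$.
\end{itemize}
The last condition is empty for $d=1$. If $c$ is constant near $\Gamma$, it holds when each component of $\Gamma$ is analytic or has a definite second fundamental form.

A \emph{regular ray} is a unit speed geodesic of $c^{-2}dx^2$ with both endpoints in $\Omega$, which meets $\Gamma$ finitely many times, always transversally, and is reflected specularly. Its \emph{weight} is the product over all reflections of
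\[
r=\frac{|c\cos\vartheta-\gamma|}{c\cos\vartheta+\gamma}\ \text{ on }\Gamma_I,\qquad r=1\ \text{ on }\Gamma_D,
\]
where $\vartheta$ is the angle of incidence. We define the nonincreasing function
\[
m(t)=\sup\{\text{weights of regular rays of duration }t\}.
\]
The next lemma is proved in Appendix \ref{app:rays}.

\begin{lemma}\label{lem:rays}
Assume {\rm(S)} and let $t>0$.
\begin{enumerate}
\item[(a)] If $\omega_j\to\infty$, $\|z_j\|=1$ and $\sup_j\|(A+i\omega_j)z_j\|<\infty$, then
\[
\limsup\|U(t)z_j\|\le m(t).
\]
\item[(b)] Let a regular ray of duration $t$ have weight greater than $W\ge0$, and let $O\subset\Omega$ be an open set containing its endpoints. There are $u_\omega\in C_c^\infty(O)$ such that $z_\omega=(u_\omega,-i\omega u_\omega)$ satisfies $\|z_\omega\|\to1$, $\|(A+i\omega)z_\omega\|=O(1)$ and
\[
\liminf_{\omega\to\infty}\|U(t)z_\omega\|\ge W,\qquad\liminf_{\omega\to\infty}\|(U(t)z_\omega)_1\|_{L^2(O)}\ge W/\sqrt2 .
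\]
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:main}
Let $\Omega\subset\R^d$, $d\ge1$, be bounded and assume {\rm(S)}. If $n=n(\omega)$ satisfies $\pi n/\omega\to t>0$, then
\[
m(t)\le\liminf_{\omega\to\infty}\|\cS^n\|\le\limsup_{\omega\to\infty}\|\cS^n\|\le m(t-).
\]
Moreover,
\[
\tau_-(m,\eps)\le\liminf_{\omega\to\infty}\frac{\pi N(\omega,\eps)}\omega\le\limsup_{\omega\to\infty}\frac{\pi N(\omega,\eps)}\omega\le\tau_+(m,\eps).
\]
In particular, \eqref{eq:law} holds with $\tau=\tau_\pm(m,\eps)$ for all but countably many $\eps$.
\end{theorem}

\begin{proof}
Lemmas \ref{lem:quasi} and \ref{lem:rays}(a) give $m_e(t')\le m(t'')$ whenever $t''<t'$. Hence $m_e(t-)\le m(t-)$, and the upper bound follows from Theorem \ref{thm:rough}. Lemma \ref{lem:rays}(b) and \eqref{eq:half2} give $\liminf\|\cS^n\|\ge W$ for every $W<m(t)$. The bounds for $N$ follow as in Theorem \ref{thm:rough}, except that the lower bound now holds for all large $\omega$.
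\end{proof}

\section{Iteration Counts for the Radiation Condition}
In this section $\Omega$ is unbounded, $d\ge2$ and $\gamma=0$. We measure the error by
\[
\cE_n(\omega)=\sup_{f\in L^2(\Omega_R)}\frac{\|e^n\|_{E,R}}{\|f\|_{L^2}},
\]
and we use the standard nontrapping estimate:
\begin{itemize}
\item[(NT)] For each admissible $R$ there are $\lambda_0,\sigma_0,C>0$ such that $Y(\lambda)$ continues holomorphically to $\{|\re\lambda|\ge\lambda_0,\ |\im\lambda|\le\sigma_0\}$, and there $\|Y(\lambda)f\|_{E,R}\le C\|f\|_{L^2}$ for $f\in L^2(\Omega_R)$.
\end{itemize}
Under (NT) all $\omega\ge\lambda_0$ are non-resonant. Indeed, by Rellich's theorem a nonzero homogeneous outgoing solution is a compactly supported eigenfunction, and taking it as $f$ would produce a pole.

\begin{theorem}\label{thm:strip}
Assume {\rm(NT)}. There are $C,\sigma_0,\omega_0>0$ such that
\[
\cE_n(\omega)\le Ce^{-\sigma_0n/\omega},\qquad\omega\ge\omega_0,\quad n\ge2 .
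\]
\end{theorem}

\begin{proof}
Take the constants of (NT) for the radius $R+1$. Let $\mathcal C$ consist of the half-lines $\im\lambda=-\sigma_0$, $|\re\lambda|\ge\lambda_0$, the segment $\im\lambda=\sigma_0$, $|\re\lambda|\le\lambda_0$, and the two vertical segments joining them. We first show that
\begin{equation}\label{eq:L2}
\int_{\mathcal C}\|Y(\lambda)f\|_{E,R}^2\,|d\lambda|\le C\|f\|^2 .
\end{equation}
Let $(w,w_t)=U(t)F$, and let $\psi(t)$ be smooth, equal to $1$ near $0$ and to $0$ for $t\ge1$. Then $z=(\psi w,(\psi w)_t)$ solves $z'=Az+(0,g)$, $z(0)=F$, where $g=2\psi'w_t+\psi''w$. By finite speed of propagation, $g(t)\in L^2(\Omega_{R+1})$. Writing $\hat z(\lambda)=\int_0^1e^{i\lambda t}z\,dt$, we obtain
\[
Y(\lambda)f=\hat z(\lambda)+Y(\lambda)\hat g(\lambda),
\]
first for $\im\lambda>0$ and then by continuation. Since $\|z(t)\|_E+\|g(t)\|\le C\|f\|$, Plancherel's theorem and (NT) give \eqref{eq:L2} on the half-lines. The rest of $\mathcal C$ is compact.

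For $\omega>\lambda_0$ we may use $\mathcal C$ as the last contour in \eqref{eq:contour}. For large $\omega$ we have $|K|\le e^{-\sigma_0/\omega}$ on $\mathcal C$. On the half-lines this is Lemma \ref{lem:filter}(b). On the compact part it holds because $K$ is a function of $\lambda/\omega$, and so tends to $-1/2$. Finally, the norm of $(\lambda-\omega)^{-1}$ in $L^2(\mathcal C)$ is bounded as $\omega\to\infty$. The Cauchy--Schwarz inequality and \eqref{eq:L2} now give the result.
\end{proof}

For the exact threshold we use two classical results. They hold under (S) with $\Gamma=\Gamma_D$. First, singularities of solutions of the wave equation propagate along the generalized rays recalled in Appendix \ref{app:rays} \cite{MS}. Second, if all generalized rays leave each ball within a uniform time, then (NT) holds \cite{Vainberg,MS}.

\begin{theorem}\label{thm:L}
Assume {\rm(S)} with $\Gamma=\Gamma_D$, possibly empty. Suppose that the supremum $L$ of the durations of regular rays contained in $B_R$ is finite. Then Theorem \ref{thm:strip} applies, and
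\[
\lim_{\omega\to\infty}\ \sup_{n\ge L\omega/\pi}\cE_n(\omega)=0 .
\]
If instead $\pi n/\omega\to t\in(0,L)$, then $\liminf_{\omega\to\infty}\cE_n(\omega)>0$.
\end{theorem}

\begin{proof}
Rays are straight near and outside $\partial B_R$. A generalized ray with endpoints in $\overline{B_R}$ therefore lies in $B_R$ at all intermediate times. It is a limit of regular rays, by (R1) and (R2) in Appendix \ref{app:rays}, so its duration is at most $L$. This gives (NT). It also shows that $U(s)F$ is smooth on $\overline{\Omega_R}$ for $s>L$. By the closed graph theorem, $f\mapsto U(s)F|_{\Omega_R}$ is then compact in the energy norm.

Suppose that the first assertion fails along a sequence of pairs $(\omega,n)$. By Theorem \ref{thm:strip} the times $t_n$ are bounded, so we may assume $t_n\to t\ge L$. For $0<\sigma<\sigma_0/2$ write
\begin{align*}
Y(\omega)f-J(t)={}&\big(Y(\omega)-Y(\omega+i\sigma)\big)f+\int_0^t(e^{-\sigma s}-1)e^{i\omega s}U(s)F\,ds\\
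&+\int_t^\infty e^{-\sigma s}e^{i\omega s}U(s)F\,ds .
\end{align*}
The first term is at most $C\sigma\|f\|$ in $\|\cdot\|_{E,R}$, by (NT) and Cauchy's estimate. The second is at most $\sigma t^2\|f\|$. The third is the Fourier transform of a strongly continuous, exponentially decaying family of compact operators. The compact operators form a separable space, so this family is Bochner integrable by Pettis' theorem. By the Riemann--Lebesgue lemma, the third term tends to zero in operator norm. Letting $\omega\to\infty$ and then $\sigma\to0$, and using \eqref{eq:half1}, we get $\cE_n(\omega)\to0$. This is a contradiction.

Now let $t<L$, and choose a regular ray of duration $t$ in $B_R$. Its weight is one. Apply Lemma \ref{lem:rays}(b) with $O=\Omega_R$ and $W=1/2$ in the domain $\Omega\cap B_{R+t+1}$, with Dirichlet conditions. The outer sphere does not affect $U(t)z_\omega$. The sources $f_\omega=(\cL+\omega^2)u_\omega$ are bounded in $L^2(\Omega_R)$, and $u_\omega$ is the corresponding outgoing solution. By \eqref{eq:half2}, $\liminf\|\cS^nz_\omega\|_{E,R}>0$. By \eqref{eq:err}, the errors for the sources $f_\omega$ and $-if_\omega$ are the real and imaginary parts of $\cS^nz_\omega$. This proves the last assertion.
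\end{proof}

\begin{remark}\label{rem:RB}
Filtering the velocity is essential. Take $\Omega=\R^d$, $c=\omega=1$, and a real $f\in C_c^\infty$ with nonzero far field. The simplified iterates of \cite{RB} are $\sum_{j<n}(\re K)(\sqrt{-\Delta})^jb$, with $b\in L^2$ compactly supported. In the notation of Appendix \ref{app:filter}, $\re K(r)=-\cos(\pi r)G(r)$ for real $r$. The proof of Lemma \ref{lem:filter}(c) applies to this function in place of $G$, and gives a Gaussian bound centered at $t=0$ rather than at $t_n$.

By finite speed of propagation, the $n$th simplified iterate is thus smaller than any power of $1/n$ in $L^2(|x|>n^{1/2+\delta})$, for each $\delta>0$. In the norm $\|(1+|x|)^{-s}\,\cdot\,\|_{L^2}$, $s>1/2$, its distance from $\re u$ is then at least a constant times $n^{-(1/2+\delta)(s-1/2)}$. So the rate $n^{-1/2}$, proved in \cite{RB} for $s>3/2$ and conjectured there for $s>1$, fails for all $s<3/2$.
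\end{remark}

\section{Examples}
\subsection{One Dimension}
Let $\Omega=(a,b)$, let $c$ be smooth, and let $\gamma=c\alpha/\beta$ at both ends, with $\alpha,\beta>0$. Put $\ell=\int_a^bdx/c$ and $r=|\alpha-\beta|/(\alpha+\beta)$. The least number of reflections on a regular ray of duration $t$ is $\lfloor t/\ell\rfloor$, so $m(t)=r^{\lfloor t/\ell\rfloor}$. If $r>0$ and $\eps$ is not a power of $r$, Theorem \ref{thm:main} gives
\[
N(\omega,\eps)\sim\frac{\ell\omega}\pi\Big\lceil\frac{\log\eps}{\log r}\Big\rceil .
\]
If $\alpha=\beta$, then $N\sim\ell\omega/\pi$ for every $\eps$. The example of \cite[Section 6.1.1]{GAR} has $\alpha=\beta$ and $\ell=2$. There the worst relative error tends to one at $n\sim(2-\delta)\omega/\pi$ and to zero at $n\sim(2+\delta)\omega/\pi$. This accounts for the delayed onset of convergence reported in that paper.

\subsection{Higher Dimensions}
Let $\Omega=B_R$, $d\ge2$, and $c=\gamma=1$. A ray with $\cos\vartheta=s$ and $j$ reflections has weight $((1-s)/(1+s))^j$, and the supremum of its possible durations is $2Rs(j+1)$. Hence
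\[
\tau_-(m,\eps)=2R\max\Big\{1,\ \sup_{j\ge1}\,(j+1)\tanh\frac{\log(1/\eps)}{2j}\Big\}.
\]
This is continuous in $\eps$, so $\tau_+=\tau_-$ and \eqref{eq:law} holds for every $\eps$. The formula gives
\[
R\log(1/\eps)\le\tau(\eps)\le R\log(1/\eps)+2R .
\]
With the exact radiation condition, the same ball has $L=2R$, and $2R\omega/\pi$ iterations reach any fixed tolerance for large $\omega$.

At the other extreme, suppose that (S) holds and that there are arbitrarily long regular rays which miss $\Gamma_I$. Then $m\equiv1$ and $N(\omega,\eps)/\omega\to\infty$. This holds along all frequencies, not only along an exceptional sequence.

\section{Summary and Future Work}
Each WaveHoltz iteration acts, at high frequency, as half a period of wave propagation. For impedance problems satisfying (S), this determines the limiting convergence history and the leading constant in the iteration count. For Lipschitz domains and bounded coefficients it determines the upper limit. With the radiation condition the iteration converges locally at every non-resonant frequency, and in smooth nontrapping sound-soft problems the threshold is two iterations per wavelength along the longest ray.

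We have not treated discretization or Krylov acceleration. It would also be of interest to extend the ray formula to corners, Neumann boundaries and discontinuous media.

\appendix
\section{Proof of Lemma \ref{lem:filter}}\label{app:filter}
By scaling we may take $\omega=1$. Integration and Euler's product for the sine give
\[
K(r)=-e^{-i\pi r}G(r),\qquad G(r)=\frac{(1+3r^2)\sin\pi r}{2\pi r(1-r^2)}=\frac{1+3r^2}2\prod_{j\ge2}\Big(1-\frac{r^2}{j^2}\Big).
\]
Thus $G$ is even, $G(0)=1/2$ and $G(1)=1$. As a function of $r^2\in[0,4)$, $\log G$ has negative second derivative. Its first derivative at $r^2=1$ is $\frac34-\sum_{j\ge2}(j^2-1)^{-1}=0$. For $|r|\ge2$ we have $|G|\le13/(12\pi)$. Hence, for some $b_1>0$,
\[
G(r)^2\le1-2b_1\Delta(r)^2,\qquad\Delta(r)=\min\{1,||r|-1|\},\qquad r\in\R .
\]
Since $K$ tends to zero at infinity in the lower half-plane, the maximum principle gives (a).

In each horizontal strip, $G$ and its derivatives are $O((1+|r|)^{-1})$. The function $|G(r+i\sigma)|^2=G(r+i\sigma)G(r-i\sigma)$ is even in $\sigma$. For $|\sigma|\le1$ it is therefore at most $G(r)^2+2C_1\sigma^2$, where we may take $C_1\ge\pi$. So
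\[
|G(r+i\sigma)|\le\exp(C_1\sigma^2-b_1\Delta(r)^2),
\]
and (b) follows.

Part (c) is clear for $n=1$. For $n\ge2$, shift the contour in
\[
k_n(\pi n+s)=\frac{(-1)^n}{2\pi}\int_\R G(r)^ne^{irs}dr
\]
to $\im r=\sigma$. Using the decay estimate for two of the factors, we get
\[
|k_n(\pi n+s)|\le Ce^{-\sigma s+C_1n\sigma^2}\int_\R\frac{e^{-b_1(n-2)\Delta(r)^2}}{(1+|r|)^2}\,dr\le\frac C{\sqrt n}\,e^{-\sigma s+C_1n\sigma^2}.
\]
On the support of $k_n$ we have $|s|\le\pi n$, so the choice $\sigma=s/(2C_1n)$ is allowed. It gives (c). \qed

\section{A Superposition Lemma}
We use the following form of the superposition principle \cite[Theorem 8.2.1]{AGS}. Let a weakly continuous family of probability measures on Euclidean space solve the continuity equation for a bounded Borel vector field. Then these measures are the time marginals of a probability measure on the integral curves of the field. The next lemma adapts this to equations with losses.

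\begin{lemma}\label{lem:super}
Let $\varrho_\tau$ and $\sigma_\tau$, $0\le\tau\le t$, be weakly continuous families of finite nonnegative measures on a compact subset of $\R^p$. Let $b,V,g$ be bounded and Borel, and suppose that
\[
\partial_\tau\varrho+\operatorname{div}(b\varrho)=V\varrho-\sigma .
\]
Let each $\varrho_\tau$ be carried by the Borel set $\Sigma$. Suppose that
\[
g(X(0))-g(X(t))+\int_0^tV(X)\,d\tau\le\log\Theta
\]
for every Lipschitz curve $X$ with endpoints in $\Sigma$ such that $X\in\Sigma$ and $\dot X=b(X)$ almost everywhere. Then $\int e^{-g}d\varrho_t\le\Theta\int e^{-g}d\varrho_0$.
\end{lemma}

\begin{proof}
After multiplying the measures by $e^{-C\tau}$ and $\Theta$ by $e^{-Ct}$, we may assume $V\le0$. Add a variable $\theta$ and put $E=1_{\theta>0}e^{-\theta}d\theta$. Integration by parts in $\theta$ shows that $\varrho_\tau\otimes E$ solves the continuity equation for the field $(b,V)$, with the nonnegative loss term
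\[
\hat\sigma_\tau=\sigma_\tau\otimes E+|V|\varrho_\tau\otimes\delta_0 .
\]
Add another variable $z$, in which the lost mass moves away at unit speed. The measures
\[
\varrho_\tau\otimes E\otimes\delta_0+\int_0^\tau\hat\sigma_s\otimes\delta_{\tau-s}\,ds
\]
have constant mass, and the second term gives no mass to $\{z=0\}$. They solve the continuity equation for the field that equals $(b,V,0)$ on $\{z=0\}$ and $(0,0,1)$ elsewhere. So they are the marginals of a finite measure $\mathbb P$ on integral curves $(X,\theta,z)$.

Along these curves $z(0)=0$ and $\dot z\ge0$. If $z(t)=0$, then $z\equiv0$, so $\dot X=b(X)$ and $\dot\theta=V(X)$. By Fubini's theorem the hypothesis applies to $\mathbb P$-almost all such curves. It gives
\[
\theta(0)-g(X(0))\ge\theta(t)-g(X(t))-\log\Theta .
\]
Hence, for a large constant $C$,
\begin{align*}
e^{-C}\int e^{-g}d\varrho_t&=\mathbb P\{z(t)=0,\ \theta(t)>C+g(X(t))\}\\
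&\le\mathbb P\{\theta(0)>C+g(X(0))-\log\Theta\}=e^{-C}\Theta\int e^{-g}d\varrho_0 .\qedhere
\end{align*}
\end{proof}

\section{Proof of Lemma \ref{lem:rays}}\label{app:rays}
\subsection{Geometry}
Let $M=\{(x,\xi):x\in\overline\Omega,\ c|\xi|=1\}$, and let $H$ be the Hamilton field of $c^2|\xi|^2/2$. Near $\Gamma$ we use normal coordinates $(y,x')$ for $c^{-2}dx^2$, with $y>0$ in $\Omega$ and dual variables $(\eta,\xi')$. Then $c^2|\xi|^2=\eta^2+q(y,x',\xi')$. With $\kappa=\partial_yq/2$ we have
\[
Hy=\eta,\qquad H\eta=-\kappa,\qquad Hq=2\kappa\eta .
\]
On $\Gamma$ we write $s^2=1-q$, so that $s=\cos\vartheta$ at a reflection. For $d=1$ we have $q=0$.

A \emph{generalized ray} \cite[Definition 24.3.7]{Hormander} is a curve in $M$ with three properties. It follows $H$ over $\Omega$. The times at which $y=0$ and $s>0$ are isolated, and there it jumps from $\eta=-s$ to $\eta=s$. At a point with $y=\eta=0$ it is differentiable, with derivative $H$ if $\kappa<0$ and $H+\kappa\partial_\eta$ if $\kappa\ge0$. Under (S) the following facts are known.
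\begin{itemize}
\item[(R1)] Exactly one generalized ray passes through each point. These rays form a continuous flow on $M$, once the boundary points $\eta=\pm s$ are identified \cite{MS}, \cite[Section 24.3]{Hormander}.
\item[(R2)] For each $t$, almost every point of $M$ starts a regular ray of duration $t$ \cite[Chapter 6, \S1]{CFS}.
\end{itemize}

\subsection{Interior and Boundary Estimates}
Consider a sequence $h=1/\omega\to0$ and vectors $z$ for which $\|z\|_E$ and $\|(A+i\omega)z\|_E$ are bounded. Take $0\le\phi_\delta\in C_c^\infty(0,\delta)$ with integral one, and put $z^\delta=\int\phi_\delta(\tau)e^{i\omega\tau}U(\tau)z\,d\tau$. Then
\begin{equation}\label{eq:moll}
\|z^\delta\|_E\le\|z\|_E,\qquad\|z^\delta-z\|_E\le C\delta,\qquad\|(A+i\omega)^jz^\delta\|_E\le C_{j,\delta}.
\end{equation}
We keep $\delta$ fixed for now. In this appendix $u(\tau)$ denotes the velocity component of $e^{i\omega\tau}U(\tau)z^\delta$.

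Put $P=-h^2\cL-1$ and $D=-ih\partial_y$. Define $\alpha>0$ and $\beta\ge0$ on $\Gamma$ by $\alpha^2+\beta^2=1$, with $\alpha/\beta=\gamma/c$ on $\Gamma_I$ and $\beta=0$ on $\Gamma_D$. The wave equation becomes
\begin{equation}\label{eq:P}
Pu=2ihu_\tau-h^2u_{\tau\tau}\ \text{ in }\Omega,\qquad\alpha u+\beta Du=-ih\alpha u_\tau\ \text{ on }\Gamma .
\end{equation}
Write $v=\mathcal O(h^p)$ if $\|v\|_{H^l(\Omega)}\le C_lh^{p-l}$ for all $l$, uniformly in $\tau$. The trace of such a function has $L^2(\Gamma)$ norm at most $Ch^{p-1/2}$.

We have $\partial_\tau^ju=\mathcal O(1)$ for all $j$. For $l=0,1$ this follows from \eqref{eq:moll}. For larger $l$ it follows by induction from \eqref{eq:P} and the elliptic estimate
\[
\|v\|_{H^{l+2}}\le C\big(\|\cL v\|_{H^l}+\|\partial_yv\|_{H^{l+1/2}(\Gamma_I)}+\|v\|_{H^1}\big),\qquad v\in H^1_D .
\]

The traces satisfy better bounds. With the measure $c\,dS$ on $\Gamma$, Green's formula is
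\begin{equation}\label{eq:green}
\langle Pv,v'\rangle-\langle v,Pv'\rangle=ih\big(\langle Dv,v'\rangle_\Gamma+\langle v,Dv'\rangle_\Gamma\big).
\end{equation}
Let $v=(hZ_1)\cdots(hZ_l)\partial_\tau^ju$, where the $Z_i$ are vector fields tangent to $\Gamma$. Then $Pv=\mathcal O(h)$, $v=0$ on $\Gamma_D$, and $\|\alpha v+\beta Dv\|_\Gamma\le Ch^{1/2}$. Formula \eqref{eq:green} for the pair $(v,v)$ gives $\|v\|_{\Gamma_I}\le C$. For the pair $(\chi Dv,v)$, with $\chi$ a cutoff to a collar of $\Gamma_D$, it gives $\|Dv\|_{\Gamma_D}\le C$. Therefore
\[
\psi=(\beta u-\alpha Du)|_\Gamma
\]
and $\psi_\tau$ are bounded in every semiclassical Sobolev space on $\Gamma$. In these spaces $u=\beta\psi$ and $Du=-\alpha\psi$, up to errors $O(h^{1/2})$.

Let $B$ be a semiclassical differential operator with principal symbol $a$. Near $\Gamma$, division by $P$ gives $B=B_0+B_1D+B_2P+hB_3$, with $B_0$ and $B_1$ tangential. Hence
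\begin{equation}\label{eq:trace}
Bu|_\Gamma=(\beta B_0-\alpha B_1)\psi+O_{L^2(\Gamma)}(h^{1/2}).
\end{equation}
On $\Gamma$ the symbols $a_0,a_1$ of $B_0,B_1$ are determined by $a\equiv a_0+a_1\eta$ modulo $\eta^2-s^2$. In particular, all the traces $Bu|_\Gamma$ are bounded in $L^2(\Gamma)$.

\subsection{The Transport Equation}
After passing to a subsequence, $1_\Omega u(\tau)$ and $\psi(\tau)$ have semiclassical measures $\mu_\tau$ on $T^*\R^d$ and $\nu_\tau$ on $T^*\Gamma$ for all rational $\tau$ \cite[Chapter 5]{Zworski}. If two bounded sequences differ by at most $\epsilon$ in $L^2$, their measures differ by $O(\epsilon)$ in total variation. Since $u_\tau$ and $\psi_\tau$ are bounded, the measures exist for all $\tau$ and are Lipschitz in total variation.

Put $u^{(\mathbf j)}=1_\Omega(-ih\partial_x)^{\mathbf j}u$ for a multi-index $\mathbf j$. The difference between $-ih\partial_{x_i}u^{(\mathbf j)}$ and $u^{(\mathbf j+e_i)}$ is $h$ times a bounded $L^2$ density on $\Gamma$. It is thus $O(h^{1/2})$ in the semiclassical space $H^{-1}(\R^d)$. Two things follow. After a compactly supported cutoff in $\xi$, $u^{(\mathbf j)}$ agrees with $(-ih\partial_x)^{\mathbf j}(1_\Omega u)$ up to $o(1)$. Also, its part with $|\xi|>\rho$ has norm at most $C/\rho+o(1)$. Since $Pu=\mathcal O(h)$, we conclude that $\mu_\tau$ is supported in $M$, and that $\langle Bu,u\rangle\to\int a\,d\mu_\tau$ for every $B$ as above.

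By \eqref{eq:moll}, the displacement $w$ of $U(\tau)z^\delta$ satisfies $\|c\nabla w\|=\|hc\nabla u\|+O(h)$. Integration by parts gives $\|hc\nabla u\|^2=\|u\|^2+O(h)$. Hence
\begin{equation}\label{eq:mass}
\|U(\tau)z^\delta\|_E^2\to2\mu_\tau(M).
\end{equation}

Next, $u_\tau=Pu/(2ih)+\mathcal O(h)$, so \eqref{eq:green} gives
\[
\frac d{d\tau}\langle Bu,u\rangle=\Big\langle\frac i{2h}[P,B]u,u\Big\rangle+\frac12\big(\langle DBu,u\rangle_\Gamma+\langle Bu,Du\rangle_\Gamma\big)+O(h).
\]
Apply \eqref{eq:trace} to $B$ and to $DB$, whose symbol is congruent to $s^2a_1+a_0\eta$. Allowing $a$ to depend smoothly on $\tau$ and passing to the limit, we find
\begin{equation}\label{eq:transport}
\Big[\int a\,d\mu_\tau\Big]_{\tau=0}^{t}=\int_0^t\Big(\int(\partial_\tau+H)a\,d\mu_\tau+\int\cB a\,d\nu_\tau\Big)d\tau,
\end{equation}
where
\[
\cB a=\tfrac12(\alpha^2+\beta^2s^2)a_1-\alpha\beta a_0 .
\]

Take $a=-\chi(y)q^l$ near $\Gamma_I$ and $a=\chi(y)\eta q^l$ near $\Gamma_D$, with $\chi$ a cutoff. Then $\cB a\ge q^l/C$, while $|a|+|Ha|\le Cl$ on $M$. So $\int_0^t\int q^l\,d\nu_\tau d\tau\le Cl$ for all $l$, and $\nu_\tau$ is supported where $q\le1$. By polynomial approximation in $C^1$, \eqref{eq:transport} now holds for every smooth $a$ on $[0,t]\times M$. Writing $a_\pm$ for its boundary values at $\eta=\pm s$, we have $a_0=(a_++a_-)/2$, $a_1=(a_+-a_-)/(2s)$ and
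\begin{equation}\label{eq:B}
\cB a=\frac{(\alpha+\beta s)^2}{4s}\,(r^2a_+-a_-),\qquad r=\frac{|\beta s-\alpha|}{\beta s+\alpha}.
\end{equation}
These expressions are extended to $s=0$ by continuity.

We claim that each $\mu_\tau$ is carried by
\[
M_*=\{(x,\xi)\in M:x\in\Omega\}\cup\{y=\eta=0,\ \kappa\ge0\}.
\]
Let $\chi\in C_c^\infty(\R)$ be odd with $\chi'(0)=1$. For $a=\epsilon\chi(y/\epsilon)\eta$ we have $\cB a=0$, and $Ha\to\eta^21_{y=0}$ boundedly as $\epsilon\to0$. By \eqref{eq:transport}, $\mu_\tau\{y=0,\eta\ne0\}=0$ for almost all $\tau$.

Now take $a=\epsilon\chi(\eta/\epsilon)\chi'(y/\epsilon)\phi(x',\xi')$, where $\phi\ge0$ is supported in $\{\kappa|_{y=0}<0\}$. In the limit, \eqref{eq:transport} becomes
\[
0=\int_0^t\Big(\int_{y=\eta=0}(-\kappa)\phi\,d\mu_\tau+\frac12\int_{s=0}\alpha^2\phi\,d\nu_\tau\Big)d\tau .
\]
Both terms are nonnegative, so both vanish. This proves the claim for almost all $\tau$, and continuity in total variation extends it to all $\tau$.

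\subsection{The Lower Bound}
Let the ray in (b) run from $\zeta_0=(x_0,\xi_0)$ to $\zeta_1$. Choose a smooth function $0\le\phi\le1$ on $M$ with $\phi(\zeta_1)=1$, supported in a small neighborhood of $\zeta_1$ over $O$. On rays which reach its support at time $t$, let $a(\tau,\zeta)$ be the final value of $\phi$ times the product of $r^2$ over the remaining reflections. Put $a=0$ elsewhere. All these reflections are transversal, so $a$ is smooth. It satisfies $(\partial_\tau+H)a=0$ and $a_-=r^2a_+$. Hence \eqref{eq:transport} and \eqref{eq:B} give
\[
\int\phi\,d\mu_t=\int a(0,\cdot)\,d\mu_0,\qquad\text{where }a(0,\zeta_0)>W^2 .
\]

Solve $c|\nabla S|=1$ near $x_0$ with $\nabla S(x_0)=\xi_0$. Take $\chi\in C_c^\infty(O)$ with $\|\chi\|^2=1/2$, supported so close to $x_0$ that $a(0,x,\nabla S)\ge W^2$ on its support. Put $u_\omega=i\omega^{-1}\chi e^{i\omega S}$. Then $\|z_\omega\|_E\to1$, and $(A+i\omega)z_\omega=(0,(\cL+\omega^2)u_\omega)$ is bounded.

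The velocity component $\chi e^{i\omega S}$ has the semiclassical measure $|\chi|^2dx\,\delta_{\xi=\nabla S}$. By \eqref{eq:moll}, $\mu_0$ differs from this by $O(\delta)$. So $\int\phi\,d\mu_t\ge W^2/2-C\delta$. This is a lower bound for $\mu_t(M)$ and for $\liminf\|u(t)\|_{L^2(O)}^2$. The argument applies to a subsequence of any sequence $\omega\to\infty$. Using \eqref{eq:mass} and \eqref{eq:moll}, and letting $\delta\to0$, we obtain (b).

\subsection{The Upper Bound}
By \eqref{eq:mass} and \eqref{eq:moll}, part (a) follows once we show that
\begin{equation}\label{eq:goal}
\mu_t(M)\le m(t)^2\mu_0(M).
\end{equation}

We first move the boundary loss into the interior. Fix $0<\epsilon<1/2$. Choose a smooth positive function $r_\epsilon(x',s)\ge r$ such that $r_\epsilon=r$ where $r^2\ge\epsilon$, and $r_\epsilon^2\le2\epsilon$ elsewhere. Let $g(x',\eta)$ be odd in $\eta$, with $g(x',s)=-\log r_\epsilon$ for $s\ge0$. Near $\eta=0$ it equals $\log\frac{\alpha+\beta\eta}{\alpha-\beta\eta}$, so it is smooth. Extend it to $M$ with a cutoff in $y$.

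Choose finitely many vector fields $Z_i$ which generate, over $C^\infty(\overline\Omega)$, all vector fields tangent to $\Gamma$. Put
\[
\Phi(x,\xi)=\big(x,(\xi\cdot Z_i(x))_i\big)\in\R^p .
\]
This map identifies the boundary points $\eta=\pm s$ and no other points of $M$. Since $M$ is compact, $\Phi$ is a homeomorphism from $M_*$ onto $\Sigma=\Phi(M_*)$. Locally, $y$, $x'$, $\xi'$ and $y\eta$ are smooth functions of $\Phi$, and hence so are $q$ and $\kappa$.

For a smooth function $\phi$ on $\R^p$, \eqref{eq:B} gives $\cB(e^g\,\phi\circ\Phi)=-\ell\,\phi\circ\Phi$, where
\[
\ell=\frac{(\alpha+\beta s)^2}{4s}\Big(r_\epsilon-\frac{r^2}{r_\epsilon}\Big)\ge0 .
\]
This function is continuous and vanishes near $s=0$. By \eqref{eq:transport}, the measures $\varrho_\tau=\Phi_*(e^g\mu_\tau)$ satisfy the equation of Lemma \ref{lem:super}, with $\sigma_\tau$ the image of $\ell\nu_\tau$. Here $b=H\Phi$, $V=Hg$ and $g$ are regarded as functions on $\Sigma$ and extended by zero.

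Let $X$ be a curve as in that lemma. We show that it is the image of a generalized ray. Over $\Omega$ it follows $H$. Near $\Gamma$, the variables $(x',\xi')$ satisfy Hamilton's equations for $q/2$, and almost everywhere
\begin{equation}\label{eq:ode}
\dot y=\eta,\qquad\frac d{d\tau}(y\eta)=\eta^2-\kappa y,\qquad\frac d{d\tau}\eta^2=-2\kappa\eta .
\end{equation}
Here $y$, $y\eta$ and $\eta^2=1-q$ are Lipschitz. Let $y(\tau_0)=0$. There are four cases at $\tau_0$.
\begin{itemize}
\item If $s>0$, then $y\eta$ is strictly increasing near $\tau_0$. So for nearby $\tau\ne\tau_0$ we have $y>0$, and $\eta$ has the sign of $\tau-\tau_0$. This is an isolated reflection.
\item If $s=0$ and $\kappa<0$, then $y>0$ almost everywhere near $\tau_0$, because $X\in\Sigma$ almost everywhere. Again $y\eta$ is strictly increasing, so $y>0$ for nearby $\tau\ne\tau_0$. The curve follows $H$ through $\tau_0$.
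\item If $s=0$ and $\kappa=0$, the last equation in \eqref{eq:ode} gives $\eta=o(|\tau-\tau_0|)$. Hence $\dot\eta=\dot y=0$ at $\tau_0$.
\item If $s=0$ and $\kappa>0$, put $\rho=1-q(0,x',\xi')$. Near $\tau_0$ we have $\rho\ge\eta^2+y/C$. Also $|\dot\rho|\le Cy$, since the Poisson bracket of $q(y,\cdot)$ and $q(0,\cdot)$ is $O(y)$. Gr\"onwall's inequality gives $y=\eta=0$ near $\tau_0$.
\end{itemize}
These are the defining properties of a generalized ray.

By (R1) and (R2), there are regular rays $\zeta_j$ of duration $t$ with $\Phi(\zeta_j(\tau))\to X(\tau)$ for every $\tau$. Along $\zeta_j$ the function $g$ jumps by $-\log r_\epsilon^2$ at each reflection. Therefore
\[
g(\zeta_j(0))-g(\zeta_j(t))+\int_0^tHg(\zeta_j)\,d\tau=\log\prod r_\epsilon^2\le\log\max\{m(t)^2,2\epsilon\}.
\]
The inequality holds because all the factors are at most one, and either all of them equal $r^2$ or one is at most $2\epsilon$.

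Whenever $X(\tau)\in\Sigma$, the points $\zeta_j(\tau)$ converge to its unique preimage. By dominated convergence, $X$ satisfies the hypothesis of Lemma \ref{lem:super} with $\Theta=\max\{m(t)^2,2\epsilon\}$. That lemma gives $\mu_t(M)\le\Theta\mu_0(M)$. Letting $\epsilon\to0$ proves \eqref{eq:goal}. \qed

\end{document}
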